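\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{bm}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\dt}{\tilde{\bm d}}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE \bf A Short Convergence Proof for a Second Order Method\\ in Network Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Network flow problems can be solved by a distributed Newton method whose directions come from an approximate Laplacian solver. Tutunov, Bou Ammar and Jadbabaie (2015) showed that this method passes through a strict decrease phase, a quadratic phase and a terminal phase. Their proof relies on spectral approximations of the inverse Hessian, a Lipschitz bound for the Hessian, and a quadratic recursion for the gradient norm. In this paper we give a short, self-contained proof that needs none of these and yields the same step size, thresholds and constants. The first phase follows by completing a square. The other two follow from a single, stronger statement: below the upper threshold, every step contracts the gradient by a fixed factor. The accuracy of the solver follows from a telescoping product.
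\end{abstract}

\section{INTRODUCTION}
The dual Hessian of a convex network flow problem is a weighted graph Laplacian, so Newton directions can be approximated by local communication. Accelerated Dual Descent~\cite{ADD} does this with a truncated Neumann series. Tutunov, Bou Ammar and Jadbabaie~\cite{TBJ} use a distributed form of the Peng--Spielman solver~\cite{PS} instead; see also the longer account~\cite{TBJlong}. Their main result, \cite[Theorem~1]{TBJ}, describes three phases of convergence for an explicit fixed step size.

The proof in~\cite{TBJ} has several layers. A calculus of spectral approximations leads to a two-sided bound on the approximate inverse Hessian (Lemma~14 there). An operator Lipschitz bound on the Hessian leads to a Taylor estimate, and then to a quadratic recursion for the gradient norm (Lemmas~7, 8 and~15). This recursion is finally examined in two regimes. Such recursions come from the classical analysis of Newton's method~\cite[Sec.~9.5]{BV}, and they also underlie~\cite{ADD} and the later extension to consensus problems~\cite{TBJcons}.

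In this paper we prove the theorem without these layers. The change of the gradient over one step is \emph{exactly} a weighted Laplacian applied to the step. Comparing its edge weights with those of the Hessian and expanding a square gives one linear contraction, which contains both the quadratic and the terminal phase. All we need from the solver is its relative error, which we compute directly. No lemma of~\cite{TBJ} is assumed. This matters for the constants, since the number $B$ in the theorem is not always a Lipschitz constant of the Hessian (see the Appendix). We nevertheless obtain the theorem with that same $B$.

Our tools have precedents. The descent estimate compares Hessians multiplicatively, as in Karimireddy, Stich and Jaggi~\cite{KSJ}. Bounding a linearization error by the actual change of the map is the idea of the tangential cone condition~\cite{HNS}. The identity we use for the square is standard in the study of averaged iterations~\cite{BC}, and a telescoping residual appears for the Neumann series in~\cite{ADD}.

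Section~\ref{Sec:Back} compares the norms in use, and Section~\ref{Sec:Flow} sets up the flow problem. Section~\ref{Sec:Solver} treats the solver. Section~\ref{Sec:Newton} proves the theorem, and Section~\ref{Sec:Con} concludes.

\section{BACKGROUND}\label{Sec:Back}
Let $\bm A$ be the node-edge incidence matrix of a connected directed graph on $n\ge2$ nodes. Write $\cL=\bm A\bm A^\T$ for its Laplacian, and $\mu_2$ and $\mu_n$ for the smallest nonzero and the largest eigenvalue of $\cL$. For positive semidefinite $\bm M$ put $\|\bm z\|_{\bm M}^2=\bm z^\T\bm M\bm z$. In particular, $\|\bm z\|_\cL=\|\bm A^\T\bm z\|_2$. Fix constants $0<\gamma\le\Gamma$.

\begin{definition}
A matrix $\bm M=\bm A\diag(\bm w)\bm A^\T$ is \emph{admissible} if $1/\Gamma\le w_e\le1/\gamma$ for every edge $e$.
\end{definition}

Every admissible matrix satisfies $\cL/\Gamma\preceq\bm M\preceq\cL/\gamma$. This gives all the norm comparisons that we need:

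\begin{lemma}\label{Lem:Norms}
If $\bm M$ is admissible and $\bm z\in\bm1^\perp$, then
\begin{align*}
\frac{\mu_2^{3/2}}{\Gamma}\|\bm z\|_2\le\frac{\mu_2}{\Gamma}\|\bm z\|_\cL
&\le\frac{\mu_2}{\sqrt\Gamma}\|\bm z\|_{\bm M}\\
&\le\|\bm M\bm z\|_\cL\le\frac{\mu_n}{\sqrt\gamma}\|\bm z\|_{\bm M}.
\end{align*}
\end{lemma}
\begin{proof}
The first two inequalities say that $\mu_2\|\bm z\|_2^2\le\|\bm z\|_\cL^2\le\Gamma\|\bm z\|_{\bm M}^2$. For the last two, take $\bm z\ne\bm0$ and multiply
\[
\frac{\|\bm M\bm z\|_\cL^2}{\|\bm M\bm z\|_2^2}\in[\mu_2,\mu_n]
\quad\text{by}\quad
\frac{\|\bm M\bm z\|_2^2}{\|\bm z\|_{\bm M}^2}\in\Big[\frac{\mu_2}{\Gamma},\frac{\mu_n}{\gamma}\Big].
\]
\end{proof}

\section{NETWORK FLOW OPTIMIZATION}\label{Sec:Flow}
Given supplies $\bm b\in\bm1^\perp$, the problem is to minimize $\sum_e\Phi_e(x_e)$ subject to $\bm A\bm x=\bm b$. The hypotheses on the costs are those of~\cite{TBJ}.

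\begin{assumption}\label{Ass}
Each $\Phi_e:\mathbb R\to\mathbb R$ is twice continuously differentiable with $\gamma\le\ddot\Phi_e\le\Gamma$, and $1/\ddot\Phi_e$ is Lipschitz with constant $\delta>0$.
\end{assumption}

The dual problem is to minimize
\begin{equation}\label{Eq:Dual}
q(\bm\lambda)=\sup_{\bm x}\Big\{\bm\lambda^\T(\bm A\bm x-\bm b)-\sum_e\Phi_e(x_e)\Big\}.
\end{equation}
Put $\psi_e=(\dot\Phi_e)^{-1}$ and $\bm\sigma=\bm A^\T\bm\lambda$. The supremum is attained at $x_e=\psi_e(\sigma_e)$, and for this $\bm x$,
\[
\nabla q=\bm A\bm x-\bm b\in\bm1^\perp,\qquad
\nabla^2q=\bm A\diag\big(\dot\psi_e(\sigma_e)\big)\bm A^\T .
\]
Since $\dot\psi_e=(1/\ddot\Phi_e)\circ\psi_e$ takes values in $[1/\Gamma,1/\gamma]$, every Hessian of $q$ is admissible. Moreover $\psi_e$ is $(1/\gamma)$-Lipschitz, so $\dot\psi_e$ is $(\delta/\gamma)$-Lipschitz. Adding a multiple of $\bm1$ to $\bm\lambda$ does not change $q$.

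\section{THE DISTRIBUTED SDD SOLVER}\label{Sec:Solver}
We recall what the solver of~\cite[Algorithms~3 and~6]{TBJ} computes for a symmetric diagonally dominant (SDD) system $\bm H\bm d=\bm b_0$ with $\bm H$ admissible. Let $\bm D$ be the diagonal part of $\bm H$, and let $\bm P=\bm I-\bm D^{-1}\bm H$. The ``crude'' solver with chain length $\ell$ makes a forward and a backward pass over $0\le i<\ell$:
\begin{align*}
\bm c_0&=\bm D^{-1}\bm b_0,&\bm c_{i+1}&=(\bm I+\bm P^{2^i})\bm c_i,\\
\bm x_\ell&=\bm c_\ell,&\bm x_i&=\tfrac12\big[\bm c_i+(\bm I+\bm P^{2^i})\bm x_{i+1}\big].
\end{align*}
Write its output as $\bm x_0=\bm Z\bm b_0$. The ``exact'' solver starts from $\bm y_0=\bm0$ and iterates $\bm y_j=\bm y_{j-1}+\bm Z(\bm b_0-\bm H\bm y_{j-1})$. The hop parameter of~\cite{TBJ} affects only how the powers of $\bm P$ are applied.

Let $\kappa$ be the ratio of the largest to the smallest nonzero eigenvalue of $\bm H$. The chain length chosen in~\cite{TBJ} has $2^\ell\ge3\kappa$, so the next lemma applies to it.

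\begin{lemma}\label{Lem:Solver}
If $m=2^\ell\ge\max\{2,\kappa\}$, then
\[
\|\bm y_j-\bm d\|_{\bm H}\le4^{-j}\|\bm d\|_{\bm H}.
\]
\end{lemma}
\begin{proof}
The matrix $\bm P$ has a $\bm D$-orthogonal eigenbasis containing $\bm1$. This basis is also $\bm H$-orthogonal, because $\bm P\bm z=t\bm z$ means $\bm H\bm z=(1-t)\bm D\bm z$. Let $\bm z\ne\bm1$ be a basis vector. Then $t\ge-1$ since $\bm P$ is stochastic, and $1-t\ge1/\kappa$ by the min-max principle, since $\bm D\preceq\|\bm H\|_2\bm I$.

On input $\bm H\bm z$, the forward pass gives $\bm c_i=(1-t^{2^i})\bm z$. Hence $\bm z-\bm x_\ell=t^m\bm z$ and $\bm z-\bm x_i=\frac12(1+t^{2^i})(\bm z-\bm x_{i+1})$. So $\bm I-\bm Z\bm H$ multiplies $\bm z$ by
\[
t^m\prod_{i<\ell}\frac{1+t^{2^i}}2=\frac{t^m(1-t^m)}{m(1-t)}\in\Big[0,\frac14\Big].
\]
The claim follows from $\bm d-\bm y_j=(\bm I-\bm Z\bm H)^j\bm d$ and $\|\bm1\|_{\bm H}=0$.
\end{proof}

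\section{CONVERGENCE OF THE DISTRIBUTED NEWTON METHOD}\label{Sec:Newton}
Let $\bm g_k$ and $\bm H_k$ be the gradient and Hessian of $q$ at $\bm\lambda_k$, and let $\bm d_k\in\bm1^\perp$ solve $\bm H_k\bm d_k=-\bm g_k$. Fix a precision $\epsilon>0$ with\footnote{The range of $\epsilon$ is printed in~\cite{TBJ} with $\gamma$ and $\Gamma$ interchanged. For the additional values this admits, the statement is undefined or false; see the Appendix.}
\begin{equation}\label{Eq:Theta}
\theta:=\epsilon\,\frac{\mu_n}{\mu_2}\sqrt{\frac\Gamma\gamma}<1 .
\end{equation}
The method is $\bm\lambda_{k+1}=\bm\lambda_k+\alpha^*\dt_k$, where
\[
\alpha^*=\frac{e^{-\epsilon^2}}{(1+\epsilon)^2}\Big(\frac\gamma\Gamma\frac{\mu_2}{\mu_n}\Big)^2
\]
and $\dt_k$ is the output of the solver. By Lemma~\ref{Lem:Solver}, after $\lceil\log_4(1/\epsilon)\rceil\ge1$ or more solver iterations we have
\begin{equation}\label{Eq:Acc}
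\|\dt_k-\bm d_k\|_{\bm H_k}\le\bar\epsilon\,\|\bm d_k\|_{\bm H_k},\quad
\bar\epsilon=\min\{\epsilon,\tfrac12\}.
\end{equation}
We use no other property of $\dt_k$. The constants of~\cite{TBJ} are
\begin{align*}
B&=\frac{\mu_n\delta}{\gamma\sqrt{\mu_2}},&
\zeta&=\frac{B(\alpha^*\Gamma(1+\epsilon))^2}{2\mu_2^2},\\
\xi&=\sqrt{1-\alpha^*+\alpha^*\theta},&
\eta_1&=\frac{1-\xi}{\zeta},\quad\eta_0=\xi\eta_1 .
\end{align*}

In the next two proofs we drop the index $k$ and write $\alpha=\alpha^*$ and $G=\|\bm g\|_\cL$. After subtracting a multiple of $\bm1$, we may assume $\dt\in\bm1^\perp$. We begin with the decrease of the dual function.

\begin{lemma}\label{Lem:Descent}
At every iteration,
\[
q(\bm\lambda_{k+1})-q(\bm\lambda_k)\le-\frac{\alpha^*e^{-\epsilon^2}\gamma}{2\mu_n^2}\|\bm g_k\|_\cL^2 .
\]
\end{lemma}
\begin{proof}
At every point, $\alpha\nabla^2q\preceq\alpha(\Gamma/\gamma)\bm H\preceq\bm H/(1+\bar\epsilon^2)$. Also, (\ref{Eq:Acc}) gives $\|\dt\|_{\bm H}\ge(1-\bar\epsilon)\|\bm d\|_{\bm H}\ge\bar\epsilon\|\bm d\|_{\bm H}$. By Taylor's theorem and $\bm g=-\bm H\bm d$,
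\begin{align*}
\frac2\alpha\big[q(\bm\lambda&+\alpha\dt)-q(\bm\lambda)\big]
\le2\bm g^\T\dt+\frac{\|\dt\|_{\bm H}^2}{1+\bar\epsilon^2}\\
&=\|\dt-\bm d\|_{\bm H}^2-\|\bm d\|_{\bm H}^2-\frac{\bar\epsilon^2}{1+\bar\epsilon^2}\|\dt\|_{\bm H}^2\\
&\le\Big(\bar\epsilon^2-1-\frac{\bar\epsilon^4}{1+\bar\epsilon^2}\Big)\|\bm d\|_{\bm H}^2
=-\frac{\|\bm d\|_{\bm H}^2}{1+\bar\epsilon^2}.
\end{align*}
Finally, $1+\bar\epsilon^2\le e^{\epsilon^2}$, and $\|\bm d\|_{\bm H}^2\ge\gamma G^2/\mu_n^2$ by Lemma~\ref{Lem:Norms}.
\end{proof}

The following contraction accounts for both remaining phases.

\begin{lemma}\label{Lem:Contract}
If $\|\bm g_k\|_\cL\le\eta_1$, then $\|\bm g_{k+1}\|_\cL\le\xi\|\bm g_k\|_\cL$.
\end{lemma}
\begin{proof}
Let $\bm u=\bm A^\T\dt$. The weights of $\bm H$ are $w_e=\dot\psi_e(\sigma_e)$. Their averages along the step,
\[
\bar w_e=\int_0^1\dot\psi_e(\sigma_e+t\alpha u_e)\,dt,
\]
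define an admissible matrix $\bar{\bm H}$ with $\bm g_{k+1}=\bm g+\alpha\bar{\bm H}\dt$. Put
\[
\bm v=-\bar{\bm H}\dt,\quad V=\|\bm v\|_\cL,\quad
p=\Gamma\frac{\mu_n}{\mu_2}\|\bar{\bm w}-\bm w\|_\infty .
\]
By Lemma~\ref{Lem:Norms}, applied to $\bm H$ and then to $\bar{\bm H}$, and since $\|\bm A^\T\bm A\|_2=\mu_n$,
\begin{align*}
\|\bm H(\dt-\bm d)\|_\cL&\le\frac{\mu_n}{\sqrt\gamma}\,\epsilon\|\bm d\|_{\bm H}\le\theta G,\\
\|(\bar{\bm H}-\bm H)\dt\|_\cL&\le\mu_n\|\bar{\bm w}-\bm w\|_\infty\|\dt\|_\cL\le pV .
\end{align*}
The two vectors on the left add up to $\bm g-\bm v$. We check below that
\begin{equation}\label{Eq:p}
p^2\le(1-\theta)(1-\alpha).
\end{equation}
The Cauchy--Schwarz inequality then gives
\[
\|\bm g-\bm v\|_\cL^2\le(\theta G+pV)^2\le\theta G^2+(1-\alpha)V^2 .
\]
Expanding the square of $\bm g_{k+1}=\bm g-\alpha\bm v$ yields the claim:
\begin{align*}
\|\bm g_{k+1}\|_\cL^2&=(1-\alpha)G^2+\alpha\|\bm g-\bm v\|_\cL^2-\alpha(1-\alpha)V^2\\
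&\le(1-\alpha+\alpha\theta)G^2=\xi^2G^2 .
\end{align*}

To check (\ref{Eq:p}), put $a=\sqrt\alpha$, $s=\sqrt{1-\alpha}\le\xi$ and $c=\sqrt2/(1+s)$. All weights lie in $[1/\Gamma,1/\gamma]$, so
\[
p\le\frac{\mu_n}{\mu_2}\Big(\frac\Gamma\gamma-1\Big)\le\frac{1-a}a .
\]
Next, $|\bar w_e-w_e|\le\delta\alpha|u_e|/(2\gamma)$. By Lemma~\ref{Lem:Norms} and (\ref{Eq:Acc}), $|u_e|\le\sqrt2\|\dt\|_2\le\sqrt2\,\Gamma(1+\epsilon)G/\mu_2^{3/2}$. Since $\zeta G\le1-\xi=\alpha(1-\theta)/(1+\xi)$, we get
\[
p\le\frac{\sqrt2\,\zeta G}{\alpha(1+\epsilon)}\le c\,(1-\theta).
\]
It therefore suffices that $c\cdot\min\{c,(1-a)/a\}\le s^2$. If $a\le3/5$, then $c\le4/5\le s$. If $a\ge3/5$, then $a^2(1+a)\ge1-a$, which is equivalent to $a(1+s)\ge1$. In that case $c\le\sqrt2\,a\le a(1+a)$, so $c(1-a)/a\le s^2$.
\end{proof}

We can now read off the main theorem of~\cite{TBJ}.

\begin{theorem}\label{Thm}
Let Assumption~\ref{Ass} and (\ref{Eq:Theta}) hold. Let the directions $\dt_k$ be computed by the solver of Section~\ref{Sec:Solver} as above, or be any vectors satisfying (\ref{Eq:Acc}). Then the iterates $\bm\lambda_{k+1}=\bm\lambda_k+\alpha^*\dt_k$ obey the following bounds.
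\begin{enumerate}
\item \textbf{Strict Decrease Phase:} If $\|\bm g_k\|_\cL\ge\eta_1$, then
\[
q(\bm\lambda_{k+1})-q(\bm\lambda_k)\le-\frac12\frac{e^{-2\epsilon^2}}{(1+\epsilon)^2}\frac{\gamma^3}{\Gamma^2}\frac{\mu_2^2}{\mu_n^4}\eta_1^2 .
\]
\item \textbf{Quadratic Decrease Phase:} If $\eta_0\le\|\bm g_k\|_\cL\le\eta_1$, then
\[
\|\bm g_{k+1}\|_\cL\le\frac1{\eta_1}\|\bm g_k\|_\cL^2 .
\]
\item \textbf{Terminal Phase:} If $\|\bm g_k\|_\cL\le\eta_0$, then
\[
\|\bm g_{k+1}\|_\cL\le\xi\|\bm g_k\|_\cL .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The first bound is Lemma~\ref{Lem:Descent} with the value of $\alpha^*$ inserted. The third follows from Lemma~\ref{Lem:Contract}, as $\eta_0<\eta_1$. So does the second, because $\|\bm g_k\|_\cL\ge\eta_0$ means $\xi\le\|\bm g_k\|_\cL/\eta_1$.
\end{proof}

\section{CONCLUSIONS}\label{Sec:Con}
We derived the three convergence phases of~\cite{TBJ} from one descent estimate and one contraction. The argument applies to any solver with relative error (\ref{Eq:Acc}), linear or not, and it does not need the assumption of~\cite{TBJ} that the graph is non-bipartite. It also shows that the bound of the quadratic phase is implied by the linear rate $\xi$, which already holds throughout that phase. A superlinear asymptotic rate would require a different step size: for quadratic costs and exact directions, $\bm g_{k+1}=(1-\alpha^*)\bm g_k$.

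\section*{Appendix}
These remarks compare Theorem~\ref{Thm} with the printed text of~\cite{TBJ}. They are not used in the proof.

\textbf{The range of $\epsilon$.} The printed range is $\epsilon<(\mu_2/\mu_n)\sqrt{\Gamma/\gamma}$. It contains (\ref{Eq:Theta}), and it also allows $\theta\ge1$ when $\Gamma>\gamma$. If $\theta=1$, then $\eta_1=0$ and the second bound is undefined. If $\theta>1$, then $\eta_1<0$, so the first bound would lower $q$ by a fixed positive amount at every iteration. This is impossible, since $q\ge-\sum_e\Phi_e(x_e)$ for any feasible $\bm x$. Thus (\ref{Eq:Theta}) is the entire range in which the statement holds.

\textbf{Other misprints.} We read $1/\ddot\Phi_e$ for $1/\Phi_e$ in Assumption~2 of~\cite{TBJ}, use a supremum in (\ref{Eq:Dual}) as in~\cite{ADD}, and restore the missing inequality sign in the condition for the second phase. The matrix $\cL$ is the unweighted Laplacian, as in Lemma~7 of~\cite{TBJ} and in the proof given there.

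\textbf{The constant $B$.} Lemma~7 of~\cite{TBJ} states that $B$ is a Lipschitz constant of $\nabla^2q$ in the norm $\|\cdot\|_\cL$. This can fail. On a triangle, $\mu_2=\mu_n=3$ and $B=\sqrt3\,\delta/\gamma$. Take $\gamma<\Gamma$, $\dot\Phi_e(0)=0$ and $1/\ddot\Phi_e(x)=\max\{1/\Gamma,\,1/\gamma-\delta|x|\}$. For $\bm z=(2,-1,-1)^\T$ and $t\downarrow0$,
\[
\big[\nabla^2q(\bm0)-\nabla^2q(t\bm z)\big]\bm z=\big(9\delta t/\gamma+o(t)\big)\bm z,
\]
while $\|t\bm z\|_\cL=3\sqrt2\,t$. Any Lipschitz constant is therefore at least $3\delta/(\sqrt2\gamma)>B$. In our proof $B$ serves only to define the thresholds.

\end{document}
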